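# A short proof and a correction of the quasiconvexity theorem for leader allocation in UAV pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two selfish unmanned aerial vehicles (UAVs) take turns leading a formation and pay for each change of leader. Richert and Cortés restrict the resulting allocation problem to a convex one. Their main theorem says that its optimal value is quasiconvex along the even and along the odd numbers of switches. We give a short argument for this theorem, based on one comparison lemma and one splice. The published statement needs a correction: the feasible numbers of switches of a given parity can have a gap, and the statement is then false. We prove it, strict inequalities included, in every other instance. We also exclude gaps whenever the first leader's requested saving plus its tolerance covers the extra fuel of one switch. The same framework gives the convexity of the restriction and, under two nondegeneracy assumptions, its exactness.

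*Key words:* UAV formations, noncooperative agents, quasiconvexity, comparison principles, M-functions

## 1 Introduction

This paper revisits the question of how often two self-interested UAVs should exchange the lead of a formation. Only the follower saves fuel, and either agent may leave at any time. Rare switches tempt the follower to leave with its savings, while frequent switches waste fuel. Richert and Cortés [2013], cited below as [RC], determine the best number of switches by binary search. The search rests on their Theorem 5.4, which concludes their analysis and which we regard as their main theorem. Our aim is a simpler proof of it.

*Literature review.* The only earlier proof we know of is the one in [RC]. It draws on a list of derivative inequalities, on the perturbation arguments for Theorems 5.1 and 5.3 of that paper, and on two appendix results. It treats the addition and the removal of switches separately. We keep three ideas from it: a maneuver is cheaper when performed earlier, the combined cost depends only on the formation length and the number of switches, and one should compare the final legs of different allocations.

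Our comparison lemma is an instance of the classical theory of M-functions [Rheinboldt, 1970, Moré and Rheinboldt, 1973] and monotone iteration [Ortega and Rheinboldt, 1967]. The same reasoning is used to invert demand systems with substitutes [Berry et al., 2013]. Related incentive problems appear in unenforced exchange by installments [Sandholm and Lesser, 1995] and in selfish path planning on graphs [Shedlezki and Agmon, 2026]. No result of these works, or of [RC], is assumed here.

*Statement of contributions.* We split the two final costs into one increment per leg. Each increment is nondecreasing in the lengths of the other legs, while their sum decreases with the total length. A comparison lemma follows by taking a componentwise minimum. Splicing the tail of one allocation onto another then gives a three-term inequality. It covers both halves of the theorem and both parities at once, with no linearization. This proof occupies Sections 3 and 4.1.

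Section 4.2 deals with an oversight in the published statement, which fails exactly when feasibility has a gap. We give an example of a gap and a mild condition that rules gaps out. Section 5 recovers the other two theorems of [RC] on costly switching: convexity without further assumptions, and exactness under two assumptions that cannot be dropped. The proof of exactness mainly reorganizes the exchange arguments of [RC].

*Organization.* Section 2 recalls the model and Section 3 develops the comparison lemma. Section 4 treats the number of switches, and Section 5 the remaining properties of the restriction. Section 6 concludes.

## 2 Problem setup

This section recalls the model of [RC] for costly switching. Inequalities between vectors are componentwise, $|\ell|$ is the sum of the entries of $\ell$, and $e_k$ is the $k$th coordinate vector.

### 2.1 Lead distances and costs

Agents $i$ and $j$ leave the origin together in the unit direction $u$. Their targets are $\bar x^i,\bar x^j\in\mathbb R^3$. A *vector of lead distances* (VOLD) $\ell\in\mathbb R^N_{\ge0}$, $N\ge2$, lists the lengths of $N$ *legs*. Consecutive legs are separated by a switch of length $s>0$, so leg $k$ ends at
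$$D_k=D_k(\ell)=\ell_1+\dots+\ell_k+(k-1)s.$$
The follower $f(k)$ on leg $k$ is $j$ for odd $k$ and $i$ for even $k$. We write $p=f(N-1)$ for the last leader and $q=f(N)$ for the last follower. Both depend only on the parity of $N$.

Following, leading and switching use $\gamma$, $1$ and $\Gamma$ units of fuel per unit distance, where $0\le\gamma<1<\Gamma$. The *cost-to-target* $\mathtt{ct}^m(\ell,D)$ of agent $m$ is the fuel it uses on $[0,D]$ plus the distance $d(Du,\bar x^m)$. Its value at $D_k$ is denoted $\mathtt{ct}^m_k(\ell)$. Put
$$g=1-\gamma,\qquad \beta=(\Gamma-1)s,\qquad h^m(D)=D+d(Du,\bar x^m).$$
Thus $h^m(0)$ is the cost of flying alone. The *increment* of $\mathtt{ct}^m(\ell,\cdot)$ over a stretch $[D,D']$ is
$$h^m(D')-h^m(D)+(\Gamma-1)(\text{distance switching})-g\,(\text{distance following}).\tag{1}$$

Each $h^m$ is convex and nondecreasing. Both properties are strict if $\bar x^m$ is *off the line* $\mathbb Ru$. Otherwise $h^m$ is piecewise linear with slopes $0$ and $2$. Hence $G(D)=h^i(D)+h^j(D)-gD$ is convex and has a unique minimizer $D^*\in\mathbb R$. By (1), the combined final cost $\mathtt{ct}^i_N+\mathtt{ct}^j_N$ of a VOLD with $|\ell|=L$ is
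$$\mathtt{ct}^{i+j}_N(L)=G\big(L+(N-1)s\big)+(N-1)(2\beta+gs).\tag{2}$$
On $L\ge0$ it decreases strictly up to its minimizer $L_N^*=\max\{0,D^*-(N-1)s\}$. Let
$$\mathbb L_N=\{\ell\in\mathbb R^N_{\ge0}:|\ell|\le L^*_N\}.$$

### 2.2 The problem and its restriction

Agent $i$ demands a final cost of at most $C^i$. Agent $m$ stays in formation unless leaving saves it more than $\epsilon^m\ge0$. The allocation problem is to minimize $\mathtt{ct}^j_N(\ell)$ over $N\ge2$ and $\ell\in\mathbb R^N_{\ge0}$ subject to
$$\mathtt{ct}^i_N(\ell)\le C^i,\qquad \mathtt{ct}^m_N(\ell)-\mathtt{ct}^m(\ell,D)\le\epsilon^m\quad(m=i,j,\ \ 0\le D\le D_N).\tag{3}$$
Its optimal value is $C^j_*$. (The two costs are interchanged in displays (1c)–(1d) of [RC]. We follow the accompanying text and problem (6) there.)

The *restriction*, problem (8) of [RC], fixes $N$. With $c^i=C^i$ and $c^j=c$, it asks for the least $c$ such that some $\ell\in\mathbb L_N$ satisfies
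$$\begin{aligned}
\mathtt{ct}^{f(k)}_k(\ell)&=c^{f(k)}-\epsilon^{f(k)},&&1\le k\le N-2,\\
\mathtt{ct}^p_{N-1}(\ell)&\ge c^p-\epsilon^p,\\
\mathtt{ct}^m_N(\ell)&=c^m,&&m=i,j.
\end{aligned}\tag{4}$$
We call $N$ *feasible* if such $c$ and $\ell$ exist. The optimal value $C^j_r(N)$ is then attained, because $\mathbb L_N$ is compact. Otherwise $C^j_r(N)=\infty$, as in [RC]. By (2), every feasible $c$ is at least
$$c_{\min}(N):=\mathtt{ct}^{i+j}_N(L^*_N)-C^i.$$

## 3 Monotone structure of the constraints

This section rewrites (4) in terms of increments and proves the comparison lemma.

### 3.1 One increment per leg

Set $D_{-1}=D_0=0$. *Window* $k$ is the stretch $[D_{k-2},D_k]$ for $k\le N-2$, and $[D_{k-2},D_N]$ for $k=N-1,N$. Let $W_k(\ell)$ be the increment of agent $f(k)$ over window $k$. Let $\lambda(\ell)$ be the increment of $p$ over $[D_{N-1},D_N]$. Subtracting successive constraints on the same agent turns (4) into
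$$W(\ell)=b^N(c),\qquad\lambda(\ell)\le\epsilon^p,\tag{5}$$
where
$$b^N(c)=\big(c-\epsilon^j-h^j(0)\big)e_1+\big(C^i-\epsilon^i-h^i(0)\big)e_2+\epsilon^pe_{N-1}+\epsilon^qe_N.$$
Only the first entry depends on $c$, so we omit $c$ from the others.

**Lemma 3.1 (Properties of increments).**

*(P1) Translating a stretch of flight towards the origin does not increase the increment of agent $m$. It decreases the increment if $\bar x^m$ is off the line and both the stretch and the shift have positive length.*

*(P2) On $(-\infty,D^*]$, the slopes of $h^m$ lie in $[0,g]$, and $h^m$ is constant unless $\bar x^m$ is off the line.*

*(P3) The functions $W_k(\ell)+g\ell_k$ and $\lambda(\ell)$ are nondecreasing in every entry of $\ell$. If $\bar x^p$ is off the line, $\lambda$ is strictly increasing in every entry.*

*(P4) $|W(\ell)-b^N(c)|=\mathtt{ct}^{i+j}_N(|\ell|)-c-C^i$, where $|\cdot|$ is again the signed sum of the entries.*

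*Proof.* (P1) follows from (1) and convexity. For (P2), the slopes of $h^i$ and $h^j$ are nonnegative, and their sum is at most $g\le1$ where $G$ decreases.

Within window $k$, agent $f(k)$ follows only on leg $k$. Each function in (P3) is therefore a constant plus the increase of some $h^m$ over an interval. Lengthening a leg translates this interval to the right, extends it, or leaves it unchanged. For $\lambda$ the last case never occurs, and the interval has length at least $s$. This proves (P3).

Finally, the windows of each agent tile $[0,D_N]$, which gives (P4). □

### 3.2 Comparison of VOLDs

**Lemma 3.2 (Comparison).** *Let $x\in\mathbb L_N$ and $y\in\mathbb R^N_{\ge0}$.*

*(a) If $W_k(y)\le W_k(x)$ for every $k$ with $y_k<x_k$, then $y\ge x$, and hence $\lambda(y)\ge\lambda(x)$.*

*(b) If $\bar x^p$ is off the line, $W(y)\le W(x)$ and $\lambda(y)\le\lambda(x)$, then $y=x$.*

*(c) If $W(x)\ge b^N(c)$ and $c\ge c_{\min}(N)$, then $W(\ell)=b^N(c)$ for some $\ell\in\mathbb L_N$ with $\ell\ge x$.*

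*Proof.* (a) Let $z$ be the componentwise minimum of $x$ and $y$. By (P3), $W_k(z)\le W_k(x)$ if $z_k=x_k$, and $W_k(z)\le W_k(y)\le W_k(x)$ otherwise. Summing and using (P4) gives $\mathtt{ct}^{i+j}_N(|z|)\le\mathtt{ct}^{i+j}_N(|x|)$. Since $z\le x$ and $|x|\le L^*_N$, this forces $z=x$.

(b) Combine (a) with the strict part of (P3).

(c) The map $\Phi(\ell)=\ell+(W(\ell)-b^N(c))/g$ preserves order by (P3), and $\Phi(x)\ge x$. By (P4), $|\Phi(\ell)|$ is a function of $|\ell|$. This function is nondecreasing, and its value at $L_N^*$ is at most $L_N^*$. The iterates of $x$ therefore increase within $\mathbb L_N$ and converge to a fixed point. □

## 4 Dependence on the number of leader switches

This section proves the main result. Fix a parity. A *gap* is an infeasible number that lies between two feasible numbers, all three of this parity. Statements (i) and (ii) below are those of [RC, Theorem 5.4].

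**Theorem 4.1 (Quasiconvexity in the number of switches).** *Let $s>0$ and fix a parity. If there is no gap, the following hold for every $N$ of that parity and every $k\ge0$ for which all arguments are at least $2$.*

*(i) If $C^j_r(N)<C^j_r(N+2)$, then $C^j_r(N+2k)\le C^j_r(N+2k+2)$, with strict inequality exactly when $N+2k$ is feasible.*

*(ii) If $C^j_r(N)<C^j_r(N-2)$, then $C^j_r(N-2k)\le C^j_r(N-2k-2)$, with strict inequality exactly when $N-2k$ is feasible.*

*If there is a gap, both statements fail. Neither parity has a gap if*
$$\big(h^i(0)-C^i\big)+\epsilon^i\ \ge\ (\Gamma-1)s.\tag{6}$$

In the costly-switching simulations of [RC], the left side of (6) exceeds $18$ and the right side is $0.14$.

### 4.1 Splicing and quasiconvexity

Suppose that $M\ge4$ and that $M+2$ is feasible, and let $\ell^+$ attain $C^j_r(M+2)$. The equation $W_3(\ell^+)=0$ forces $\ell^+_3>0$, so $L^*_{M+2}>0$. With (2), this gives
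$$\mathbb L_n=\{\ell\in\mathbb R^n_{\ge0}:D_n\le D^*\}\quad(n\le M+2),\qquad c_{\min}(M)<C^j_r(M+2).\tag{7}$$

The next result says that if $M+2$ legs achieve cost $c$ while $M$ legs exhaust the last leader's tolerance, then fewer legs cannot achieve $c$.

**Lemma 4.2 (Splicing).** *Let $M\ge4$, let $C^j_r(M+2)\le c<\infty$, and let $\bar x^p$ be off the line. Suppose that $\ell\in\mathbb L_M$ satisfies $W(\ell)=b^M(c)$ and $\lambda(\ell)\ge\epsilon^p$. Then $C^j_r(n)>c$ for all $n\ge2$ among $M-2,M-4,\dots$*

*Proof.* Lemma 3.2(a), applied to $\ell$ and $(\ell^+_1,\dots,\ell^+_{M-2},\ell_{M-1},\ell_M)$, gives
$$D_{M-2}(\ell)\le D_{M-2}(\ell^+).\tag{8}$$

*Cutting.* Let $z$ be $\ell$ or $\ell^+$. Let $n\ge2$ have the parity of $M$ and be smaller than the number of legs of $z$. Define $z^{[n]}=(z_1,\dots,z_{n-1},t)$, where $t\in[0,z_n]$ is largest subject to $\lambda(z^{[n]})\le\epsilon^p$. The choice $t=0$ is admissible by (P1), because the switch in question lies before the last switch of $\ell^+$, by (8).

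Cutting leaves $W_1,\dots,W_{n-2}$ unchanged and adds $\lambda(z^{[n]})$ to $W_{n-1}$. If $t=z_n$, then $W_n(z^{[n]})=b^n_n-\epsilon^q$. Consequently,
$$W_n(z^{[n]})>b^n_n\quad\Longrightarrow\quad\lambda(z^{[n]})=\epsilon^p.\tag{9}$$

*The tail of $\ell^+$.* We claim that $v=(\ell^+)^{[M]}$ has $\lambda(v)=\epsilon^p$ and $W_M(v)\ge\epsilon^q$. If $W_M(v)>\epsilon^q$, this is (9). Otherwise $W(v)\le W(\ell)$ and $\lambda(v)\le\epsilon^p\le\lambda(\ell)$, so $v=\ell$ by Lemma 3.2(b), and the claim holds again.

Let $T$ be the part of $\ell^+$ that comes after $v$. It consists of the rest of leg $M$ and two more switches and legs. Recall that $W_M(\ell^+)=0$ and $W_{M+1}(\ell^+)=\epsilon^p$. By the claim, the increment of $q$ over the rest of leg $M$ is at most $-\epsilon^q$, and the increment of $p$ over $T$ is $0$.

*Descent.* Say that $x\in\mathbb L_n$ *blocks* $n$ if $W(x)\ge b^n(c)$ and $\lambda(x)\ge\epsilon^p$. By hypothesis, $\ell$ blocks $M$. Assume that $n+2\le M$ is blocked, and suppose that $W_n(\ell^{[n]})\le b^n_n$.

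Append $T$ to $\ell^{[n]}$, merging the two partial legs, to obtain a VOLD $y$ with $n+2$ legs. By (8), this moves $T$ strictly towards the origin. We have $W_k(y)=b^{n+2}_k(c)$ for $k<n$, and (P1) gives
$$\begin{aligned}
W_n(y)&\le W_n(\ell^{[n]})-\epsilon^q\le b^{n+2}_n, &\qquad W_{n+1}(y)&\le\lambda(\ell^{[n]})+0\le\epsilon^p,\\
W_{n+2}(y)&\le W_{M+2}(\ell^+)=\epsilon^q, & \lambda(y)&<\lambda(\ell^+)\le\epsilon^p.
\end{aligned}$$
So $W(y)\le b^{n+2}(c)$ and $\lambda(y)<\epsilon^p$. Since $n+2$ is blocked, this contradicts Lemma 3.2(a).

Therefore $W_n(\ell^{[n]})>b^n_n$. By (9), $\ell^{[n]}$ blocks $n$, and the descent continues. A solution of (5) with $n$ legs and cost at most $c$ would equal $\ell^{[n]}$ by Lemma 3.2(b). This is impossible because $W_n(\ell^{[n]})\ne b^n_n$. □

*Proof of Theorem 4.1, except for the last assertion.* We show that, if $M\ge4$ and both $M$ and $M+2$ are feasible,
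$$C^j_r(M)<\max\{C^j_r(M-2),\,C^j_r(M+2)\}.\tag{10}$$
Let $\ell$ attain $c=C^j_r(M)$. We may assume that $c\ge C^j_r(M+2)$. For small $\delta>0$, (7) and Lemma 3.2(c) give $\ell^\delta\ge\ell$ in $\mathbb L_M$ with $W(\ell^\delta)=b^M(c-\delta)$. Optimality of $c$ forces $\lambda(\ell^\delta)>\epsilon^p\ge\lambda(\ell^+)$. In particular, $\bar x^p$ is off the line by (P2).

As $\delta\to0$, (P4) gives $|\ell^\delta|\to|\ell|$, and hence $\ell^\delta\to\ell$. Thus $\lambda(\ell)\ge\epsilon^p$, and Lemma 4.2 yields $C^j_r(M-2)>c$. This proves (10).

Now assume that there is no gap, and let $C^j_r(M-2)<C^j_r(M)$. If $M$ is infeasible, so is every larger number of its parity. If $M$ is feasible, then $C^j_r(M)<C^j_r(M+2)$, either because the right side is infinite or by (10). Induction gives (i), and the same argument with $M-2$ and $M+2$ interchanged gives (ii).

Across a gap, the values rise to $\infty$ and then fall, in either direction. So (i) and (ii) both fail. □

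### 4.2 Gaps in feasibility

The following example shows that [RC, Theorem 5.4] is false without an additional assumption.

**Example 4.3 (A gap).** Take $\gamma=\tfrac12$, $\Gamma=2$, $s=1$, $\epsilon^i=0.1$, $\epsilon^j=5$, and
$$\bar x^i=(100,0.01,0),\qquad\bar x^j=(4000,3000,0),\qquad C^i=h^i(0)-0.1,$$
with $u=(1,0,0)$. Then $g=\tfrac12$ and $\beta=1$. On $[0,100]$, the function $h^i$ rises by at most $0.01$ and the slope of $h^j$ lies in $[0.2,0.21]$. Also $G'(90)<0<G'(100)$, so $90<D^*<100$.

- *$N=2$ is feasible.* With $\ell_1=50$, some $\ell_2\in[2.2,2.22]$ gives $W_2=-0.1$, and then $\lambda<5$. The value of $W_1$ determines $c$.

- *$N=4$ is infeasible.* The equations $W_2=-0.2$ and $W_4=0.1$ force $\ell_2\le2.42$ and $\ell_4\le3.82$. Then
$$W_3\le3+0.21(3+\ell_2+\ell_3+\ell_4)-\ell_3/2<4.95,$$
whereas (5) requires $W_3=5$.

- *$N=6$ is feasible.* Let $x=(50,2,0,4,0,3)$ and $y=(50,3,11,5,3,5)$, both in $\mathbb L_6$. Choose $c$ with $b_1^6(c)=W_1(x)=W_1(y)$. In entries $2$ to $6$ we have $b^6=(-0.2,0,0,5,0.1)$ and
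$$W(x)\ge(0,2,0,5,0.5),\qquad W(y)\le(-0.49,-0.14,-0.49,4.86,-0.49).$$
Thus $W(y)\le b^6(c)\le W(x)$, and $c\ge c_{\min}(6)$ by (P4). Lemma 3.2 gives $\ell$ with $x\le\ell\le y$ and $W(\ell)=b^6(c)$. Finally, $\lambda(\ell)\le\lambda(y)<5$. •

*Proof of the last assertion of Theorem 4.1.* Assume (6). Let $M\ge4$ be infeasible and $M+2$ feasible. We must show that all smaller numbers of this parity are infeasible. Write $b_k=b^M_k$ for $k\ge2$, so that (6) reads $b_2\le-\beta$.

Merge the first three legs of $\ell^+$, together with the two switches between them, to form $y=(D_3(\ell^+),\ell^+_4,\dots,\ell^+_{M+2})$. Then $W_k(y)=W_{k+2}(\ell^+)=b_k$ for $k\ge3$. Also $W_2(y)\ge W_4(\ell^+)-\beta=-\beta\ge b_2$. So $y$ belongs to the compact set
$$S=\{z\in\mathbb R^M_{\ge0}:\ z_M=y_M,\ \ D_M(z)\le D_M(y),\ \ W_k(z)\ge b_k\text{ for }k\ge2\}.$$
Let $z$ be its lexicographically smallest element. Then $z\in\mathbb L_M$, and $\lambda(z)\le\lambda(\ell^+)\le\epsilon^p$ by (P1). Since $M$ is infeasible, there is a least $k\ge2$ with $W_k(z)>b_k$.

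We claim that $z_{k-1}=0$. Otherwise, shorten leg $k-1$ slightly and, if $k<M$, lengthen leg $k$ by the same amount. By (P2), $W_{k-1}$ does not decrease. If $k<M$, window $k+1$ extends to the left, so $W_{k+1}$ does not decrease either. The only other increment that changes is $W_k$, which has slack. We obtain a lexicographically smaller element of $S$, which proves the claim.

If $k=M$, window $M$ of $z$ is no longer than that of $y$ and ends no later, so $W_M(z)\le W_M(y)=b_M$. If $2<k<M$, then $W_{k-1}(z)\ge\beta>b_{k-1}$. Both contradict the choice of $k$. Hence $k=2$ and $z_1=0$, so $W(z)\ge b^M(c_0)$ for $c_0=h^j(0)+\epsilon^j$.

Every cost $c$ feasible with at most $M+2$ legs satisfies $c\le\mathtt{ct}^j_1+\epsilon^j\le c_0$, by (4), (7) and (P2). In particular, $c_0\ge C^j_r(M+2)>c_{\min}(M)$. Lemma 3.2(c) now gives $\ell\in\mathbb L_M$ with $W(\ell)=b^M(c_0)$. Since $M$ is infeasible, $\lambda(\ell)>\epsilon^p\ge\lambda(\ell^+)$, and so $\bar x^p$ is off the line. Lemma 4.2 gives $C^j_r(n)>c_0$, and therefore $C^j_r(n)=\infty$, for all smaller $n$ of this parity. □

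## 5 Convexity and exactness of the restriction

This section recovers Theorems 5.3 and 5.1 of [RC]. Neither was used above.

**Theorem 5.1 (Convexity).** *For each $N\ge2$, the costs $c$ feasible in (4) form an interval.*

*Proof.* Let $c'<c<c''$, where $c'$ and $c''$ are feasible with VOLDs $\ell'$ and $\ell''$. Lemma 3.2(c) with $x=\ell''$ gives $\ell\in\mathbb L_N$ with $W(\ell)=b^N(c)$. Lemma 3.2(a) then gives $\lambda(\ell)\le\lambda(\ell')\le\epsilon^p$. □

**Theorem 5.2 (Exactness).** *Let $C^j_*<\infty$. Assume that $C^i\le h^i(0)+\epsilon^i$, and that in every optimal VOLD of (3) each agent follows for a positive distance. Then $\min_NC^j_r(N)=C^j_*$.*

The proof is in the Appendix. An agent $m$ that never follows pays at least $h^m(0)+\beta$. Both assumptions therefore hold whenever neither agent loses by joining the formation, that is, when $C^i\le h^i(0)$ and $C^j_*\le h^j(0)$.

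**Remark 5.3 (Role of the assumptions).** Neither assumption is stated in [RC], and neither can be dropped. In the two cases below, take tolerances large enough that (3) is feasible.

First, a feasible $N\ge5$ has $\ell_3>0$, and so $(N-1)s<D^*$. The costs on each $\mathbb L_N$ are bounded. Hence no $N$ is feasible once $C^i$ is very large. For instance, with targets off the line and $C^i>h^i(0)+\epsilon^i$, no solution of (4) even satisfies (3).

Second, let both targets be off the line, let $h^i(D)-gD$ have its minimum at some $\hat D>s$, and let $C^i$ be the least cost that $i$ can attain. Only the VOLD $(0,\hat D-s)$ attains it. Since $G'(\hat D)>0$, this VOLD is not in $\mathbb L_2$, and again no $N$ is feasible. •

## 6 Conclusions

Written with one increment per leg, the restricted allocation problem obeys a comparison principle. This principle gives convexity at once, and a single splice gives the strict three-term inequality (10). Quasiconvexity in the number of switches follows exactly when feasibility has no gap, which condition (6) guarantees. When (6) fails, Example 4.3 shows that an infeasible number of switches need not mark the end of the feasible range.

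## References

S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 81(5):2087–2111, 2013.

J. J. Moré and W. C. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications*, 6:45–68, 1973.

J. M. Ortega and W. C. Rheinboldt. Monotone iterations for nonlinear equations with application to Gauss-Seidel methods. *SIAM Journal on Numerical Analysis*, 4(2):171–190, 1967.

W. C. Rheinboldt. On M-functions and their application to nonlinear Gauss-Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications*, 32:274–307, 1970.

D. Richert and J. Cortés. Optimal leader allocation in UAV formation pairs ensuring cooperation. *Automatica*, 49(11):3189–3198, 2013.

T. Sandholm and V. Lesser. Equilibrium analysis of the possibilities of unenforced exchange in multiagent systems. In *Int. Joint Conf. on Artificial Intelligence*, 1995.

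I. Shedlezki and N. Agmon. Intermittent strategic cooperation of two selfish agents on graphs. arXiv:2606.17216, 2026.

## A Appendix

We prove Theorem 5.2 by one extremal choice. The exchanges are those of [RC, Proposition 3.3, Lemma 3.6 and Theorem 5.1].

*Proof of Theorem 5.2.* For $\ell\in\mathbb L_N$, (P2) shows that an agent's cost-to-target is nonincreasing while it follows. It is nondecreasing at all other times. The constraint on $i$ at $D=0$ follows from $\mathtt{ct}^i_N\le C^i\le h^i(0)+\epsilon^i$. On $\mathbb L_N$, (3) is therefore equivalent to
$$\mathtt{ct}^i_N\le C^i,\qquad \mathtt{ct}^{f(k)}_N-\mathtt{ct}^{f(k)}_k\le\epsilon^{f(k)}\quad(1\le k<N).\tag{A.1}$$
In particular, $C^j_r(N)\ge C^j_*$ for all $N$.

The optimum of (3) is attained, because its constraints are closed and $\mathtt{ct}^j_N\ge(N-1)s\Gamma+d(D_Nu,\bar x^j)$. Fix an optimal $N$. Among its optimal VOLDs with least $D_N$, let $\ell$ be the lexicographically largest. We show that $\ell\in\mathbb L_N$ and that $\ell$ satisfies (4).

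*All legs after the first are positive.* If $\ell_k=0$ with $k\ge2$, delete the one or two switches adjacent to leg $k$ and move the remaining flight back. This removes positive increments and, by (P1), raises no others. At least two legs remain, since both agents follow. The result satisfies (3) at a lower cost, a contradiction. If $N=2$, then $\ell_1>0$ by assumption, so the last two legs are always positive.

*The formation ends by $D^*$.* Suppose that $D_N>D^*$. For small $\delta>0$, the numbers $\Delta^m=h^m(D_N)-h^m(D_N-\delta)\ge0$ have sum $\Delta>g\delta$. For each $m$, shorten the last leg on which $m$ follows by $\delta\Delta^m/\Delta$. The final cost of $m$ changes by $-\Delta^m(1-g\delta/\Delta)\le0$.

Costs are unchanged up to the new last switch and rise during it. Each final stretch of the new last leg is an earlier copy of a final stretch of the old one. So (3) still holds, contradicting the minimality of $D_N$. Hence $\ell\in\mathbb L_N$.

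*Agent $i$ pays exactly $C^i$.* Otherwise, shorten leg $2$ slightly. The cooperation constraints in (A.1) bound $\lambda$ and sums of the $W_n$ with $n\ge3$. Also $\mathtt{ct}^j_N=h^j(0)+\sum_{n\text{ odd}}W_n$. None of these increases, by (P3), which again contradicts the minimality of $D_N$.

*The constraints with $k\le N-2$ are tight.* If constraint $k$ has slack, transfer a small length from leg $k+2$ to leg $k$. The only other cost in (A.1) that changes is $\mathtt{ct}^{f(k+1)}_{k+1}$, and it does not decrease. This gives a lexicographically larger optimal VOLD with the same $D_N$, a contradiction.

Thus $\ell$ satisfies (4) with $c=C^j_*$. □
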